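\documentclass[final,5p]{elsarticle}
\usepackage{amssymb,mathtools,amsthm,enumerate,hyperref}

\newcommand\R{\mathbb{R}}
\renewcommand\d{\mathop{}\!\mathrm{d}}
\newcommand\Sweep{\mathtt{Sweep}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of Time-Optimality for Two-Sweep Speed Profiles on Planar Paths with Strictly Monotone Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given that the two-sweep construction of Selvaratnam, Cantoni and Manzie minimises travel time along a planar path, under constant limits on speed, normal acceleration and tangential acceleration, and upper bounds on the boundary speeds. The hypotheses are theirs: the signed curvature is continuously differentiable and strictly monotone, and both sweeps terminate. The proof rests on the fact that a sweep becomes non-increasing when a linear function is subtracted from it. This identifies the constructed profile with a classical Lipschitz envelope, and so yields feasibility and global optimality together.
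\end{abstract}
\end{frontmatter}

\section{Introduction}
The fastest way to follow a given path is commonly found by combining a forward pass, which limits acceleration, with a reverse pass, which limits braking. For planar paths with strictly monotone signed curvature and constant kinematic limits, Selvaratnam, Cantoni and Manzie~\cite{SCM} specify both passes exactly, as `sweeps' with explicit switching points. Their main theorem states that, if both sweeps terminate, the pointwise minimum of the two outputs and the squared speed limit is time-optimal. In this paper, that theorem is proved again, for the same algorithm and under the same hypotheses. Only elementary real analysis is used, and no result of the works cited below is assumed.

The proof in \cite{SCM}, which is the only earlier one known to the present author, comprises three propositions, eleven lemmas and nine corollaries. Most of them serve to establish feasibility. Outside an exceptional case, each sweep is shown to be finite, continuous at its switching points, Lipschitz and strictly monotone. This involves a blow-up argument where the curvature vanishes. The minimum of the sweeps is then differentiated, in three cases that depend on the boundary speeds and on the location of the flattest point of the path. None of these steps is needed here. They are replaced by a single one-sided estimate (Lemma~\ref{lem:tilt}), which holds without exception. It implies that the constructed profile is the lower envelope of the evident upper bounds on a feasible profile, and the envelope inherits its regularity from those bounds.

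Switching-point methods for speed planning go back to \cite{Bobrow,Shin}. That the optimum is the greatest feasible profile is shown for a discretised problem in \cite{CLMP}, and for continuous problems in \cite{CLLM,SMK}. The closest work to this one is that of Consolini, Laurini, Locatelli and Minari~\cite{CLLM}, where the envelope already appears as equation~(11). There, its maximality is derived from the Knaster--Tarski theorem, and it is computed from two discontinuous ODEs. It is an asymmetric form of McShane's formula~\cite{McShane}, also known as the Pasch--Hausdorff envelope~\cite[Chapter~9]{RW}. Subtracting a linear function to turn a slope bound into monotonicity is equally classical, and is familiar from applications of Riesz's rising sun lemma~\cite{Riesz}. No novelty is claimed for either device.

The contribution is the direct passage from the algorithm to the envelope. A link between the sweeps and the ODEs of \cite{CLLM} is stated without proof in \cite[Remark~6]{SCM}. However, the solutions of those ODEs stay below the curvature bound along the whole path, whereas a sweep need not (see Section~\ref{sec:example}). The argument below therefore compares each sweep only with the curvature constraints on its own side of the flattest point.

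\section{Preliminaries}
\subsection{Notation}
The conventions $\inf\emptyset=\infty$ and $c/0=\infty$ for $c>0$ are in force. Continuity of a function that may take the value $\infty$ refers to the usual topology of $(-\infty,\infty]$. Inequalities between functions are pointwise. When a function on $[0,L]$ is said to have a property on an interval, the intersection of that interval with $[0,L]$ is meant. Given $A,B>0$, let
\[
\rho(u):=\max\{2Au,\,-2Bu\},\qquad u\in\R.
\]
Then $\rho\geq0$ and $\rho(0)=0$. As a maximum of linear functions, $\rho$ is subadditive.

\subsection{Technical result}
The following fact is standard~\cite{McShane,CLLM}. Its proof is included to keep the argument self-contained.

\begin{proposition}\label{prop:envelope}
For any $\mu:[0,L]\to[0,\infty)$, the function
\[
w(s):=\inf_{t\in[0,L]}\{\mu(t)+\rho(s-t)\},\qquad s\in[0,L],
\]
is non-negative and Lipschitz. It is the greatest absolutely continuous $x\leq\mu$ with $-2B\leq x'\leq 2A$ almost everywhere.
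\end{proposition}
\begin{proof}
Every term in the infimum is non-negative, and $t=s$ gives $w\leq\mu$. Subadditivity of $\rho$ gives $w(s)\leq w(\tau)+\rho(s-\tau)$ for all $s,\tau$. Hence every difference quotient of $w$ lies in $[-2B,2A]$, so $w$ is Lipschitz and obeys the derivative bounds. For any $x$ as in the statement, integrating $x'$ from $t$ to $s$ gives
\[
x(s)\leq x(t)+\rho(s-t)\leq\mu(t)+\rho(s-t).
\]
Taking the infimum over $t$ yields $x\leq w$.
\end{proof}

\section{Problem formulation}
The setting is that of \cite{SCM}. A planar path of length $L>0$ has continuously differentiable signed curvature $\kappa:[0,L]\to\R$, expressed in terms of arc-length $s$. If $x(s)$ denotes the squared speed, then the tangential and normal accelerations are $x'(s)/2$ and $|\kappa(s)|x(s)$. Positive constants $A$, $B$, $C$ and $V$ limit the tangential acceleration, braking, normal acceleration and speed, respectively. The speeds at the two ends may not exceed $v_0\geq0$ and $v_L\geq0$. Write
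\[
\xi(s):=\frac{C}{|\kappa(s)|}\in(0,\infty]
\]
for the curvature bound on $x(s)$.

\begin{problem}[Minimum travel time]\label{prob:main}
Minimise
\[
J(x):=\int_0^L\frac{\d s}{\sqrt{x(s)}}
\]
over absolutely continuous $x:[0,L]\to[0,\infty)$ satisfying
\begin{align}
&-2B\leq x'\leq 2A\quad\text{almost everywhere},\label{eq:slope}\\
&x(0)\leq v_0^2,\quad x(L)\leq v_L^2,\quad x\leq\min\{\xi,V^2\}.\label{eq:bounds}
\end{align}
\end{problem}

\begin{definition}[Feasibility]
The functions over which $J$ is minimised in Problem~\ref{prob:main} are called \emph{feasible}.
\end{definition}

\begin{assumption}\label{ass:monotone}
The function $\kappa$ is either strictly increasing or strictly decreasing.
\end{assumption}

\section{Construction of an optimal speed-squared profile}
The procedure below is \cite[Algorithm~1]{SCM}. It alternates between following the curvature bound and following a line of slope $2A$.

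\begin{algo}[$\Sweep(\kappa,A,C,v_0)$]\label{alg:sweep}
Here $\xi=C/|\kappa|$ is formed from the inputs.
\begin{enumerate}[1.]
\item Let $s_0$ minimise $|\kappa|$ on $[0,L]$. Set $c_0:=0$ and $k:=0$.
\item If $v_0^2<\xi(0)$, set $a_0:=0$, $k:=1$, and
\begin{align*}
x_0(s)&:=v_0^2+2As,\\
c_1&:=\inf\{s\in[0,s_0)\mid \xi(s)<x_0(s)\}.
\end{align*}
\item While $c_k<\infty$, repeat the following. Set
\[
a_k:=\inf\Big\{s\in[c_k,s_0)\;\Big|\;\frac{C|\kappa'(s)|}{\kappa(s)^2}>2A\Big\}.
\]
If $a_k=\infty$, set $c_{k+1}:=\infty$. Otherwise, set
\begin{align*}
x_k(s)&:=\xi(a_k)+2A(s-a_k),\\
c_{k+1}&:=\inf\{s\in[a_k,s_0)\mid \xi(s)<x_k(s)\}.
\end{align*}
In either case, increase $k$ by one.
\item Return the function on $[0,L]$ that equals $\xi$ on each $[c_n,a_n)$, and $x_n$ on each $[a_n,c_{n+1})$, for $0\leq n<k$.
\end{enumerate}
\end{algo}

On termination, $0=c_0\leq a_0\leq c_1\leq\dots\leq c_k=\infty$. The intervals in Step~4, some of which may be empty, therefore partition $[0,\infty)$. With $\gamma(s):=L-s$, the forward and reverse sweeps are
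\begin{align*}
x_F&:=\Sweep(\kappa,A,C,v_0),\\
x_R&:=\Sweep(\kappa\circ\gamma,B,C,v_L)\circ\gamma.
\end{align*}
The next hypothesis combines \cite[Assumptions~2 and~3]{SCM}.

\begin{assumption}[Termination]\label{ass:terminate}
In both of these calls, Step~3 ends after finitely many passes.
\end{assumption}

\begin{theorem}[{\cite[Theorem~1]{SCM}}]\label{thm:main}
Under Assumptions~\ref{ass:monotone} and~\ref{ass:terminate}, the profile
\[
x^\star:=\min\{x_F,x_R,V^2\}
\]
solves Problem~\ref{prob:main}. Moreover, $x^\star$ is Lipschitz, and $x\leq x^\star$ for every feasible $x$.
\end{theorem}

The last two assertions correspond to \cite[Lemma~10 and Corollary~8]{SCM}. Both assumptions stand for the rest of this section. The proof compares the sweeps with the functions
\begin{align*}
\ell_F(s)&:=v_0^2+2As,\\
\ell_R(s)&:=v_L^2+2B(L-s),\\
p_t(s)&:=\xi(t)+\rho(s-t),\qquad t\in[0,L].
\end{align*}
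These are the limits placed on $x(s)$, through \eqref{eq:slope}, by the initial speed, the final speed, and the curvature at $t$.

\subsection{The point of minimum unsigned curvature}\label{sec:shape}
Changing the sign of $\kappa$ affects neither the problem nor the algorithm, so take $\kappa$ to be increasing. Then $|\kappa|$ strictly decreases while $\kappa\leq0$, and strictly increases once $\kappa\geq0$. Its minimiser $s_0$, which may be an endpoint, is therefore unique. The function $\xi:[0,L]\to(0,\infty]$ is continuous, increases on $[0,s_0]$, and decreases on $[s_0,L]$. Away from $s_0$, it is finite and differentiable, with $|\xi'|=C|\kappa'|/\kappa^2$.

\subsection{Forward sweep}
Once $2As$ is subtracted, the lines $x_k$ become horizontal, and the sweep can only descend or stay level.

\begin{lemma}\label{lem:tilt}
The function $g(s):=x_F(s)-2As$ is non-increasing on $[0,L]$, and $g\leq v_0^2$.
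\end{lemma}
\begin{proof}
Let $h(s):=\xi(s)-2As$. Write each line as $x_k(s)=m_k+2As$, and put $m_{-1}:=v_0^2$. Then $g=h$ on $[c_k,a_k)$, and $g=m_k$ on $[a_k,c_{k+1})$. If the test in Step~2 succeeds, then $g=m_0=v_0^2$ on $[c_0,c_1)$. Every other interval $[c_k,c_{k+1})$ comes from a pass of Step~3, for which the following hold.
\begin{itemize}
\item \emph{$h(c_k)\leq m_{k-1}$.} For $k=0$, this is the failure of the test in Step~2. For $k\geq1$, it follows by continuity, because $c_k$ is the infimum of a non-empty set on which $h<m_{k-1}$.
\item \emph{$h$ is non-increasing on $[c_k,a_k]$.} At points of $[c_k,a_k)$ before $s_0$, the definition of $a_k$ gives $h'\leq|\xi'|-2A\leq0$. After $s_0$, $h$ decreases because $\xi$ does. Continuity extends the monotonicity to the whole closed interval.
\item \emph{$h(a_k)=m_k$ if $a_k<\infty$.} This is the definition of $x_k$.
\end{itemize}
In each pass, then, $g$ starts no higher than the preceding level $m_{k-1}$, is non-increasing up to $a_k$, and afterwards keeps the level it has reached. Joining the finitely many passes proves both claims.
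\end{proof}

\begin{corollary}\label{cor:forward}
For every $s\in[0,L]$:
\begin{enumerate}[i)]
\item $x_F(s)\leq\ell_F(s)$, and $x_F(s)\leq p_t(s)$ for all $t\in[0,s_0)$;
\item $x_F(s)=\ell_F(s)$, or $x_F(s)=p_t(s)$ for some $t\in[0,L]$.
\end{enumerate}
\end{corollary}
\begin{proof}
Lemma~\ref{lem:tilt} gives $x_F\leq\ell_F$. Step~4 and the definition of $c_{k+1}$ give $x_F\leq\xi$ on $[0,s_0)$. Fix $t\in[0,s_0)$. If $s\leq t$, then
\[
x_F(s)\leq\xi(s)\leq\xi(t)\leq p_t(s).
\]
If $s\geq t$, then Lemma~\ref{lem:tilt} yields
\[
x_F(s)\leq x_F(t)+2A(s-t)\leq p_t(s).
\]
This proves i). For ii), the value $x_F(s)$ is $\xi(s)=p_s(s)$ on the curvature bound, $\ell_F(s)$ on the line from Step~2, and $p_{a_k}(s)$ on a line from Step~3, since $s\geq a_k$ there.
\end{proof}

\subsection{Reverse sweep}
\begin{corollary}\label{cor:reverse}
For every $s\in[0,L]$:
\begin{enumerate}[i)]
\item $x_R(s)\leq\ell_R(s)$, and $x_R(s)\leq p_t(s)$ for all $t\in(s_0,L]$;
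\item $x_R(s)=\ell_R(s)$, or $x_R(s)=p_t(s)$ for some $t\in[0,L]$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Corollary~\ref{cor:forward} at $\gamma(s)$ and $\gamma(t)$, with $(\kappa\circ\gamma,B,A,v_L)$ in place of $(\kappa,A,B,v_0)$. The minimiser becomes $\gamma(s_0)$. Exchanging $A$ and $B$ turns $\rho(u)$ into $\rho(-u)$, while $\gamma(s)-\gamma(t)=-(s-t)$, so the value $p_t(s)$ is unchanged.
\end{proof}

\subsection{Feasibility and global optimality}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu(t)\in[0,V^2]$ be the smallest of the upper bounds that \eqref{eq:bounds} places on $x(t)$, so that \eqref{eq:bounds} reads $x\leq\mu$. By Proposition~\ref{prop:envelope}, the associated $w$ is Lipschitz and is the greatest feasible profile. It minimises $J$, because the integrand decreases with $x(s)$. Taking the infimum separately over the four kinds of bound in \eqref{eq:bounds} gives
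\begin{equation}\label{eq:w}
w=\min\Big\{\ell_F,\ \ell_R,\ \inf_{t\in[0,L]}p_t,\ V^2\Big\}.
\end{equation}

Part ii) of Corollaries~\ref{cor:forward} and~\ref{cor:reverse} now shows that $x^\star\geq w$. Part i) shows that $x^\star\leq\min\{\ell_F,\ell_R,p_t,V^2\}$ for every $t\neq s_0$. Letting $t\to s_0$ extends this to $t=s_0$, since $p_t(s)$ is continuous in $t$. Hence $x^\star\leq w$, and so $x^\star=w$.
\end{proof}

The inequality $x^\star\geq w$ rests on the same comparison as \cite[Lemma~11]{SCM}. The opposite inequality is what replaces the feasibility analysis of that paper. Prescribed boundary speeds are covered as in \cite[Corollary~10]{SCM}.

\begin{corollary}[Prescribed boundary speeds]
Let Assumptions~\ref{ass:monotone} and~\ref{ass:terminate} hold. If some feasible profile takes the value $v_0^2$ at $0$, then so does $x^\star$. The same is true of the value $v_L^2$ at $L$.
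\end{corollary}
\begin{proof}
The profile $x^\star$ satisfies \eqref{eq:bounds} and lies above every feasible profile.
\end{proof}

\begin{remark}[Weaker curvature hypothesis]\label{rem:valley}
Assumption~\ref{ass:monotone} enters only through the properties of $s_0$ and $\xi$ listed in Section~\ref{sec:shape}. These hold whenever the continuously differentiable $\kappa$ has $|\kappa|$ strictly decreasing on $[0,s_0]$ and strictly increasing on $[s_0,L]$. With Assumption~\ref{ass:terminate} retained, Theorem~\ref{thm:main} therefore holds for all such paths. They include some with non-monotone signed curvature, such as $\kappa(s)=1+(s-1)^2$ on $[0,2]$.
\end{remark}

\section{Numerical example}\label{sec:example}
Take the clothoid $\kappa(s)=s-5$ on $[0,9]$, with $A=B=\tfrac12$, $C=4$, $V^2=3$, $v_0=0$ and $v_L=1$. Then $s_0=5$ and $\xi(s)=4/|s-5|$. The forward sweep has $c_1=1$, $a_1=3$ and $c_2=\infty$. The function $g$ of Lemma~\ref{lem:tilt} equals $0$ on $[0,1]$, descends to $-1$ over $[1,3]$, and stays there. The reverse sweep equals $\xi$ on $[7,9]$, and $9-s$ on $[0,7]$. Thus
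\[
x^\star(s)=\begin{cases}
s, & s\in[0,1],\\
4/(5-s), & s\in[1,3],\\
s-1, & s\in[3,4],\\
3, & s\in[4,6],\\
9-s, & s\in[6,7],\\
4/(s-5), & s\in[7,9],
\end{cases}
\]
and the minimum time is $(22+14\sqrt3-16\sqrt2)/3\approx7.87$. Here $x_F(9)=8>\xi(9)$ and $x_R(0)=9>\xi(0)$. Neither sweep respects the curvature bound along the whole path, although their minimum does.

\section{Conclusion}
The main theorem of \cite{SCM} has been proved under its original hypotheses, namely continuously differentiable, strictly monotone signed curvature and terminating sweeps. Lemma~\ref{lem:tilt} places each sweep below the bounds that originate on its own side of $s_0$, and every value of a sweep lies on one of the bounds in \eqref{eq:w}. The constructed profile is consequently their lower envelope, which is the greatest feasible profile. Provided that the sweeps terminate, the same proof applies when the unsigned curvature strictly decreases and then strictly increases (Remark~\ref{rem:valley}).

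\begin{thebibliography}{9}
\bibitem{SCM}
D.~Selvaratnam, M.~Cantoni, and C.~Manzie, ``Explicit time-optimal speed profiles for planar paths with monotone curvature,'' arXiv:2208.12135, 2022.

\bibitem{Bobrow}
J.~E. Bobrow, S.~Dubowsky, and J.~S. Gibson, ``Time-optimal control of robotic manipulators along specified paths,'' \emph{The International Journal of Robotics Research}, vol.~4, no.~3, pp.~3--17, 1985.

\bibitem{Shin}
K.~G. Shin and N.~D. McKay, ``Minimum-time control of robotic manipulators with geometric path constraints,'' \emph{IEEE Transactions on Automatic Control}, vol.~30, no.~6, pp.~531--541, 1985.

\bibitem{CLMP}
L.~Consolini, M.~Locatelli, A.~Minari, and A.~Piazzi, ``An optimal complexity algorithm for minimum-time velocity planning,'' \emph{Systems \& Control Letters}, vol.~103, pp.~50--57, 2017.

\bibitem{CLLM}
L.~Consolini, M.~Laurini, M.~Locatelli, and A.~Minari, ``A solution of the minimum-time speed planning problem based on lattice theory,'' \emph{Journal of the Franklin Institute}, 2020, doi:10.1016/j.jfranklin.2020.05.024. Equation numbers refer to arXiv:1809.01959.

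\bibitem{SMK}
I.~Spasojevic, V.~Murali, and S.~Karaman, ``Asymptotic optimality of a time optimal path parametrization algorithm,'' arXiv:1904.04968, 2019.

\bibitem{McShane}
E.~J. McShane, ``Extension of range of functions,'' \emph{Bulletin of the American Mathematical Society}, vol.~40, pp.~837--842, 1934.

\bibitem{RW}
R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.

\bibitem{Riesz}
F.~Riesz, ``Sur un th\'eor\`eme de maximum de MM.\ Hardy et Littlewood,'' \emph{Journal of the London Mathematical Society}, vol.~7, pp.~10--13, 1932.
\end{thebibliography}

\end{document}
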